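# An exact phase transition for the spectral recovery of single components of a high-dimensional linear time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown invertible mixture of $p$ independent linear processes is observed at $n$ time points, with $p/n=c+O(n^{-1/2})$ and $c\in(0,1)$. The spectral densities of the components are bounded below and indexed by i.i.d. parameters, and the innovations have all moments. Several sample autocovariance matrices are combined, with anticommuting coefficients, into one symmetric matrix. Its eigenvectors near zero are shown to be governed by a vector-valued version of the Stieltjes kernel equation of Liu, Aue and Paul. If this equation has no stable solution, the eigenvectors are asymptotically uncorrelated with every component. If it has a stable solution without a gap at zero, each of them singles out one component, with explicit limits for the gain and the correlation. The latter statement requires a regular variation condition, which is automatic in analytic models, and a generic correction at the ends of the sample. For regularly parametrized spectra with at least three free parameters, recovery occurs at all sufficiently small $c>0$, although no component is separated from the others.

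## 1. Introduction

When dimension and sample size are comparable, a typical eigenvector of a sample covariance matrix is spread over many population eigenvectors; see Ledoit and Péché [11]. The familiar exception is the spiked model. An eigenvalue sufficiently far from all others produces a sample eigenvector at a nontrivial, computable angle to its target; see Baik et al. [2] and Paul [17].

Liu, Aue and Paul [13] extended the Marčenko–Pastur law to linear processes with simultaneously diagonalizable coefficient matrices. Up to an unknown rotation, such a process consists of $p$ scalar processes with spectral densities $h(\lambda_j,\cdot)$, where the points $\lambda_j\in\mathbb R^m$ fill out a distribution $F$. Their theory and its extensions [4, 19] concern eigenvalues, on which the rotation has no effect. Namdari et al. [16] use it to estimate $F$, and point out that reconstructing the spectral density matrix also requires an adequate estimate of the common eigenbasis.

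Finding the individual components is known as second-order blind source separation. It is well understood for fixed $p$ [3, 15]. Growing dimension is treated by Chang et al. [7] and, for spatial data, by Zhang et al. [20], whose method identifies individual components when $p=o(n^{1/3})$. For independent samples from several environments, Bi et al. [5] show that the sample complexity can fall from quadratic to linear in the dimension. The question studied here is the exact behavior at a fixed ratio $p/n$, where the error does not vanish. In this regime neighboring parameters are at a distance of order $p^{-1/m}$, while the noise in a sample autocovariance matrix has norm of order one.

The contributions of this paper are as follows, under the assumptions of Section 2.

(i) The kernel equation of [13] is extended from one lag to $q$ lags, with inversion of numbers replaced by inversion in the unit sphere of $\mathbb R^q$.

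(ii) Stability of its solution is shown to decide whether the eigenvectors near zero of an associated sample matrix can recover single components. No smallness of $c$ is needed. In the recovery phase, subject to the regularity condition and end correction mentioned in the abstract, the recovered components are identified. The limits of the gains and correlations are computed, and the eigenvalues are shown to have a Poisson limit.

(iii) For regular parametrizations, the recovery phase is nonempty when $m\ge3$. Almost no component belongs to it when $m\le2$. The threshold is evaluated in a moving average example.

The threshold is that of this spectral method, and it is not claimed to be optimal among all estimators.

Several ideas have precedents. The sample matrix used below is the localizer of Loring [14], applied to autocovariances. Partially localized eigenvectors with Weibull eigenvalue statistics were found by Lee and Schnelli [12] at the edge of deformed Wigner matrices. Here a similar mechanism operates inside the joint spectrum. The role of dimension three parallels Fradkin's [9] prediction that weak disorder leaves a three-dimensional Dirac semimetal intact. The martingale of Section 6 is a discrete relative of the stochastic characteristics of von Soosten and Warzel [18].

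Section 2 states the results and Section 3 gives examples. Section 4 explains the structure of the proof, which is carried out in Sections 5–8.

## 2. Main results

Let $\mathbf M$ be an unknown invertible real $p\times p$ matrix, and let
$$
X_t=\mathbf M S_t,\qquad S_{jt}=\sum_{\ell=0}^\infty f_\ell(\lambda_j)Z_{j,t-\ell}. \tag{2.1}
$$
The vector $s_j=(S_{j1},\dots,S_{jn})^T$ is called the $j$th source. Put $h(\lambda,\nu)=|\sum_\ell f_\ell(\lambda)e^{i\ell\nu}|^2$ and $h_\lambda=h(\lambda,\cdot)$. Write $\langle\cdot\rangle$ for the average over $\nu\in[0,2\pi]$.

**Assumption 2.1.**

(a) The $Z_{jt}$ are i.i.d. and real, with mean zero, variance one and finite moments of all orders.

(b) The $f_\ell$ are real and continuous on a compact set $\mathbb L\subset\mathbb R^m$, with $\sum_\ell(1+\ell)\sup|f_\ell|<\infty$. Moreover, $h\ge h_0>0$ and $\langle h_\lambda\rangle=1$.

(c) The $\lambda_j$ are i.i.d. with distribution $F$ on $\mathbb L$, and are independent of the innovations.

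(d) $p/n=c+O(n^{-1/2})$ with $c\in(0,1)$.

The unit variances are a normalization, since scales can be absorbed into $\mathbf M$.

Let $\mathbf X=[X_1:\dots:X_n]$, and define
$$
\mathbf C_\tau=\frac1{2n}\sum_{t=1}^{n-\tau}(X_tX_{t+\tau}^T+X_{t+\tau}X_t^T),\qquad \mathbf Y=(n\mathbf C_0)^{-1/2}\mathbf X .
$$
The matrix $\mathbf C_0$ is invertible with probability tending to one; see (4.2). Fix distinct positive lags $\tau_1,\dots,\tau_q$ and real symmetric $d\times d$ matrices satisfying $\gamma_i\gamma_k+\gamma_k\gamma_i=2\delta_{ik}I$. Such matrices exist for every $q$, with $d=4$ when $q=3$. For $x\in\mathbb R^q$, set
$$
\mathbf D(x)=\sum_{i=1}^q\gamma_i\otimes\big(\mathbf C_0^{-1/2}\mathbf C_{\tau_i}\mathbf C_0^{-1/2}-x_iI\big)+\theta I_d\otimes\mathbf Y\mathbf W\mathbf Y^T. \tag{2.2}
$$
Here $\theta\in\mathbb R$ and $\mathbf W=\operatorname{diag}(2^{-t}+2^{-(n+1-t)}:1\le t\le n)$. The last term is an end correction, discussed in Remark 2.2.

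Order the eigenvalues of $\mathbf D(x)$ by increasing modulus and divide them into consecutive groups of $d$. Let $\mathcal V_k$ be the span of the eigenvectors of the $k$th group. A unit vector $v\in\mathbb R^{dp}$ extracts from the data the $d$-variate series
$$
u=(I_d\otimes\mathbf Y^T)v=n^{-1/2}\sum_{j=1}^p\beta_j\otimes s_j,\qquad \beta_j\in\mathbb R^d,\quad |u|=1.
$$
Its *gain* on source $j$ and its *squared correlation* with source $j$ are
$$
G_j(v)=|\beta_j|^2,\qquad O_j(v)=|(I_d\otimes s_j^T)u|^2/|s_j|^2 .
$$
Thus $O_j(v)$ is the average of the squared uncentered correlations between $s_j$ and the $d$ coordinate series of $u$, weighted by their squared norms.

To describe the limits, identify $z\in\mathbb R^q$ with $\sum_i z_i\gamma_i$, so that $z^2=|z|^2I$ and $z^{-1}=z/|z|^2$. Let $a(\nu)=(\cos(\tau_i\nu)-x_i)_{i\le q}$. For a function $K$ with values in $\mathbb R^q$, put
$$
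g=(I+Ka)^{-1},\qquad r=ag. \tag{2.3}
$$
The matrix $g$ is $|g|$ times an orthogonal matrix, and $r$ is again a vector:
$$
|g|^{-2}=1+2a\cdot K+|a|^2|K|^2,\qquad r=|g|^2(a+|a|^2K).
$$
The kernel equation and its companion linear equation are
$$
y(\lambda)=\langle h_\lambda r\rangle,\qquad K(\nu)=c\int h(\lambda,\nu)\,y(\lambda)^{-1}dF(\lambda), \tag{2.4}
$$
$$
\Phi(\lambda)=\big\langle h_\lambda|g|^2(1+|a|^2N)\big\rangle,\qquad N(\nu)=c\int\frac{h(\lambda,\nu)\Phi(\lambda)}{|y(\lambda)|^2}dF(\lambda). \tag{2.5}
$$
Call $x$ *stable* if (2.3)–(2.5) have a continuous solution $(K,N)$ with $0\le N<\infty$ and with $I+Ka$ invertible at every frequency. This solution is unique by Lemma 5.1. The function $\Phi$ is then bounded above and away from zero, and $\int|y|^{-2}dF<\infty$. Define
$$
\varepsilon(\lambda)=\frac{|y(\lambda)|}{\Phi(\lambda)},\qquad \Psi(t)=F\{\varepsilon\le t\},\qquad \Omega(\lambda)=\frac{\|\langle h_\lambda g\rangle\|_2^2}{d\,\Phi(\lambda)},
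$$
where $\|\cdot\|_2$ is the Frobenius norm.

**Theorem 2.1.** *Let Assumption 2.1 hold and let $x$ be stable. There is a countable set $\Theta\subset\mathbb R$, which does not contain $0$ if $\sup|K|\cdot\sup|a|<1$, such that the following statements hold for $\theta\notin\Theta$.*

*(a) If $y$ has no zero on the support of $F$, then for each $\delta>0$, with probability tending to one, $\mathbf D(x)$ has no eigenvalue in $[-n^{-\delta},n^{-\delta}]$.*

*(b) Suppose that $y$ has a zero on the support of $F$, and that $\Psi$ varies regularly at zero with index $\alpha>2$. Fix $k$, and let $j$ be the source with the $k$th smallest value of $\varepsilon(\lambda_j)$. Then all eigenvalues in the $k$th group have modulus $(1+o_P(1))\varepsilon(\lambda_j)$. Uniformly over orthonormal bases $v_1,\dots,v_d$ of $\mathcal V_k$,*
$$
\begin{gathered}
G_j(v_i)=\frac1{\Phi(\lambda_j)}+o_P(1),\qquad \frac1d\sum_{i=1}^dO_j(v_i)=\Omega(\lambda_j)+o_P(1),\\
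\max_{j'\ne j}\{G_{j'}(v_i)+O_{j'}(v_i)\}=o_P(1).
\end{gathered} \tag{2.6}
$$

*(c) Suppose that $\int|y|^{-2-\delta}dF<\infty$ for some $\delta>0$. If $\lambda_1$ is replaced by a fixed point of $\mathbb L$ at which $y$ vanishes, then (2.6) holds with $k=j=1$.*

**Theorem 2.2.** *Let Assumption 2.1 hold, suppose that $x$ is not stable, and fix any $\theta\in\mathbb R$. Then the eigenvalues in each fixed group tend to zero in probability. For every sequence $\delta_n\to0$,*
$$
\sup_{|v|=1,\ |\mathbf D(x)v|\le\delta_n}\ \max_{j\le p}\{G_j(v)+O_j(v)\}\to0\quad\text{in probability},
$$
*where an empty supremum is zero.*

**Remark 2.1.** Suppose that $\mathbb L$ is a ball or a box, and that $h$ and the density of $F$ are real analytic on neighborhoods of their domains. Then the regularity conditions in (b) and (c) are automatic. Indeed, $y$ and $\Phi$ are analytic. By [8], the volumes in a globally subanalytic family are polynomials in globally subanalytic functions and their logarithms. Hence $\Psi$ either vanishes near zero or is asymptotic to $Ct^\alpha(\log 1/t)^\beta$ with $\beta\in\mathbb N_0$. Finiteness of $\int|y|^{-2}dF$ forces $\alpha>2$. For such models, every $x$ and every $c\in(0,1)$ fall under exactly one of Theorem 2.1(a), Theorem 2.1(b) and Theorem 2.2.

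**Remark 2.2.** The end correction excludes accidental zero eigenvalues attached to the first and last few observations. A value of $\theta$ drawn from any continuous distribution is admissible almost surely. In the recovery results of Section 3, $\theta=0$ is admissible.

**Remark 2.3.** In case (b), choose $t_n$ with $p\Psi(t_n)\to1$. The moduli of the successive groups, divided by $t_n$, converge jointly to $(E_1+\dots+E_k)^{1/\alpha}$, $k\ge1$, where the $E_i$ are independent standard exponential variables.

## 3. Examples and applications

### 3.1. Simultaneously diagonalizable coefficients

Let $X_t=\sum_\ell\mathbf A_\ell Z_{t-\ell}$ have standard Gaussian innovations and coefficients $\mathbf A_\ell=\mathbf U\operatorname{diag}(f_\ell(\lambda_j))\mathbf U^T$, as in [13]. This process has the form (2.1), with $\mathbf M$ equal to $\mathbf U$ times a diagonal matrix. Non-Gaussian processes with independent rows also have this form. For general $\mathbf U$, the non-Gaussian model of [13] need not have independent components, and it is not covered.

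For $q=1$, (2.4) is the kernel equation of [13], with $\cos(\tau\nu)$ replaced by $\cos(\tau\nu)-x$, the spectral parameter set to zero and the factor $c$ absorbed into $K$.

### 3.2. The role of the number of parameters

Every stable solution satisfies
$$
c\,h_0^2\,\langle|r|^2\rangle\int|y|^{-2}dF<1. \tag{3.1}
$$
To see this, combine $\Phi>h_0\langle|r|^2\rangle\min N$ with $\min N\ge ch_0\int\Phi|y|^{-2}dF>0$.

Let $\rho(\lambda)=(\langle h_\lambda\cos(\tau_i\cdot)\rangle)_{i\le q}$ be the vector of autocorrelations. Call $\lambda_0$ *recoverable* if $y(\lambda_0)=0$ at some stable $x$.

**Proposition 3.1.** *Let Assumption 2.1 hold, with $\sup_\nu|h_\lambda-h_{\lambda'}|\le C|\lambda-\lambda'|$.*

*(a) If $\lambda_0$ is recoverable, then $ch_0^2\int\langle(h_\lambda-h_{\lambda_0})^2\rangle^{-1}dF(\lambda)<1$. If $m\le2$, the recoverable points form an $F$-null set for every $c$.*

*(b) Suppose that $m\ge3$, that $F$ has a bounded density and that $|\rho(\lambda)-\rho(\lambda')|\ge|\lambda-\lambda'|/C$. For all sufficiently small $c$, every $\lambda_0\in\mathbb L$ is recoverable. Theorem 2.1(c) applies to it with $\theta=0$, and $\Omega(\lambda_0)=1-O(c)$.*

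**Proof.** (a) If $y(\lambda_0)=0$, then $|y(\lambda)|^2\le\langle(h_\lambda-h_{\lambda_0})^2\rangle\langle|r|^2\rangle$. Now use (3.1). For $m\le2$, differentiation of measures gives $\liminf_{t\to0}t^{-2}F\{|\lambda-\lambda_0|\le t\}>0$ at $F$-almost every $\lambda_0$, so the integral diverges.

(b) Let $|x|\le2\sqrt q$ and $\sup|K|\le\delta_0$, with $\delta_0$ small. Then
$$
y(\lambda)=\rho(\lambda)-x+\langle h_\lambda(r-a)\rangle,\qquad r-a=O(\delta_0).
$$
Consequently $|y(\lambda)-y(\lambda')|\ge|\lambda-\lambda'|/(2C)$. If $\lambda_*$ minimizes $|y|$, it follows that $|y(\lambda)|\ge|\lambda-\lambda_*|/(4C)$. Thus $\int|y|^{-5/2}dF$ is uniformly bounded.

The identity
$$
|y^{-1}-y'^{-1}|=\frac{|y-y'|}{|y||y'|} \tag{3.2}
$$
shows that the right-hand side of the equation for $K$ has size $O(c)$ and Lipschitz constant $O(c)$ in $(K,x)$. For small $c$ it has a fixed point, whose size and Lipschitz constant in $x$ are $O(c)$. Equation (2.5) is also a contraction, and gives $N=O(c)$.

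Finally, $x\mapsto\rho(\lambda_0)+\langle h_{\lambda_0}(r-a)\rangle$ is a contraction of the ball $|x|\le2\sqrt q$. At its fixed point, $y(\lambda_0)=0$, $g=I+O(c)$ and $\Phi=1+O(c)$. ∎

Part (b) covers AR($m$) and MA($m$) sources with $m\ge3$, parametrized by their first $m$ autocorrelations in a closed ball inside the admissible region. The point $x$ constructed in the proof is a continuous injective function of $\lambda_0$. When $q=m$ and $F$ has an analytic density, invariance of domain therefore gives an open set of points $x$ to which Theorem 2.1(b) applies. At any such point, one eigendecomposition extracts a source, without knowledge of $F$ or $\mathbf M$.

### 3.3. A moving average example

Take the lags $1,3,5$ and $x=0$, so that $a=(\cos\nu,\cos3\nu,\cos5\nu)$. Consider the MA(5) spectra $h(\lambda,\nu)=1+2\lambda\cdot a(\nu)$, with $F$ uniform on the centered ball of radius $\varrho$ in $\mathbb R^3$.

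**Proposition 3.2.** *Let $c=\xi\varrho^2$, with $\xi>0$ fixed and $\varrho$ sufficiently small. If $\xi>2/9$, then $x=0$ is not stable. If $\xi<2/9$, then Theorem 2.1(b) applies with $\theta=0$ and $\alpha=3$, and the limiting squared correlation is*
$$
\Omega(0)=1-\tfrac92\xi+o(1)\qquad(\varrho\to0).
$$

**Proof.** The equations are invariant under the change $\nu\mapsto\pi-\nu$, $\lambda\mapsto-\lambda$, $K\mapsto-K$. By uniqueness, a stable solution satisfies $K(\pi-\nu)=-K(\nu)$. For kernels with this symmetry, (2.4) becomes
$$
y(\lambda)=B\lambda,\qquad B=2\langle ra^T\rangle,\qquad K=2c\int(\lambda\cdot a)\frac{B\lambda}{|B\lambda|^2}dF,
$$
where $r$ and $a$ are read as column vectors. Note that $\langle aa^T\rangle=I/2$ and $c\int|\lambda|^{-2}dF=3\xi$.

The last integrand in the display is homogeneous of degree zero in $\lambda$. The contraction principle thus gives a solution with $B=I+O(c)$ and $K=O(c)$. The linear part of the map $N\mapsto N$ in (2.5) is positive and sends the constant one to $9\xi/2+o(1)$, uniformly. If $\xi<2/9$, it is a contraction, and $\Phi\to(1-9\xi/2)^{-1}$. Since $g\to I$, the second assertion follows.

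Conversely, consider any stable solution. The formula for $K$ and (3.1) give $\sup|K|^2\langle|r|^2\rangle=O(c\varrho^2)$. Since $r-a=-aKr$, it follows that $B\to I$ and $\langle|r|^2\rangle\to3/2$. A second use of (3.1), with $h_0\to1$, gives $9\xi/2\le1$. ∎

## 4. The structure of the proof

### 4.1. Intuition

Remove one source and invert the matrix built from the others. The Schur complement of the removed source should be close to $y(\lambda_j)$. This matrix has all singular values equal to $|y(\lambda_j)|$, so it is nearly singular only if all $q$ coordinates of $y(\lambda_j)$ are small. With three or more parameters, such near resonances can be rare enough for $\int|y|^{-2}dF$ to be finite. Equation (2.5) sums their repeated effects.

The main difficulty is to justify this with no imaginary part in the spectral parameter, up to the boundary of stability. Each source is first represented by a deterministic matrix, and these matrices are replaced by the actual sources one at a time. Equation (2.4) makes the inverse nearly a martingale. Equation (2.5) supplies a second, positive, approximate martingale, which prevents the inverse from blowing up.

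### 4.2. Notation and tools

Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_b$ for the Schatten norms. Let $T_n(f)$ be the Toeplitz matrix with scalar or $d\times d$ symbol $f$. For a fixed $\eta\ge0$, put
$$
\mathbf A=T_n(a)+\theta I_d\otimes\mathbf W-i\eta I .
$$
Under $v\mapsto u$, the matrix $\mathbf D(x)-i\eta I$ becomes the compression of $\mathbf A$ to $\mathbb C^d\otimes\operatorname{span}(s_1,\dots,s_p)$. Inverses of compressions are extended by zero on the orthogonal complement.

Let $\mathbf s_j=I_d\otimes s_j$ and $\mathbf T_j=I_d\otimes T_n(h_{\lambda_j})$. A $d\times d$ matrix $\mu$ also denotes $\mu\otimes I_n$. For a source with parameter $\lambda$ and a nonrandom $\mathbf B$, define the $d\times d$ matrix
$$
\operatorname{tr}_\lambda\mathbf B=n^{-1}\mathbb E[\mathbf s^T\mathbf B\mathbf s].
$$
This linear map is also applied to random matrices. Its value has norm at most $C\|\mathbf B\|_1/n$.

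Since $h$ is bounded, the moment inequality for quadratic forms [1, Lemma B.26] gives, for every $b\ge2$,
$$
\mathbb E\|\mathbf s^T\mathbf B\mathbf s-n\operatorname{tr}_\lambda\mathbf B\|^b\le C_b\|\mathbf B\|_2^b,\qquad \mathbb E\|\mathbf B\mathbf s\|_2^b\le C_b\|\mathbf B\|_2^b. \tag{4.1}
$$
In particular, $\max_j\big||s_j|^2/n-1\big|=o_P(1)$. Applying (4.1) to a projection shows that, with probability tending to one,
$$
\min_j\operatorname{dist}^2\big(s_j,\operatorname{span}(s_k:k\ne j)\big)\ge h_0(1-c)n/2. \tag{4.2}
$$
On this event the maps $u\mapsto\beta_j$ have uniformly bounded norms.

Widom's formula [6] expresses $T_n(ff')-T_n(f)T_n(f')$ as the sum of two truncated products of Hankel operators, one attached to each end of the sample. For Lipschitz symbols these operators are Hilbert–Schmidt. Hence the difference is bounded in Frobenius norm, and $\operatorname{tr}_\lambda T_n(f)=\langle h_\lambda f\rangle+O(n^{-1/2})$.

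Finally, put $[\![\mathbf B]\!]_b=(\mathbb E\|\mathbf B\|_b^b)^{1/b}$. The inequality of Junge and Xu [10] states that matrix martingale differences $\mathbf B_k$ satisfy, for $b\ge2$,
$$
\begin{aligned}
\Big[\!\Big[\sum_k\mathbf B_k\Big]\!\Big]_b\le C_b\Big\{&\Big(\sum_k[\![\mathbf B_k]\!]_b^b\Big)^{1/b}+\Big[\!\Big[\sum_k\mathbb E_{k-1}\mathbf B_k\mathbf B_k^*\Big]\!\Big]_{b/2}^{1/2}\\
&+\Big[\!\Big[\sum_k\mathbb E_{k-1}\mathbf B_k^*\mathbf B_k\Big]\!\Big]_{b/2}^{1/2}\Big\},
\end{aligned} \tag{4.3}
$$
with $C_b$ independent of the dimension.

## 5. Existence and uniqueness of the solution

**Lemma 5.1.** *There is at most one stable solution.*

**Proof.** Consider two solutions, the second marked by primes. By (2.5), there is $\vartheta<1$ such that $\langle h_\lambda|r|^2N\rangle\le\vartheta\Phi(\lambda)$ for both. Let $t=\sup|K-K'|/\sqrt{NN'}$, which is finite. Since $r-r'=r(K'-K)r'$, the Cauchy–Schwarz inequality gives $|y-y'|\le t\vartheta\sqrt{\Phi\Phi'}$. By (3.2) and Cauchy–Schwarz again, $|K-K'|\le t\vartheta\sqrt{NN'}$. Hence $t=0$. Likewise, $|N-N'|\le tN$ implies $|N-N'|\le t\vartheta N$, so $N=N'$. ∎

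For $\eta>0$, the symbol $a$ will stand for $a-i\eta I$. Consider matrices $z+itI$ with $z\in\mathbb R^q$ and $t\in\mathbb R$, and call $t$ their imaginary part. Each is a unitary matrix times its modulus $(|z|^2+t^2)^{1/2}$. Its inverse is $(z-itI)/(|z|^2+t^2)$. Equations (2.3)–(2.5) therefore make sense for kernels with values in this class, with $r=(a^{-1}+K)^{-1}$.

**Lemma 5.2.** *For every $\eta>0$, equations (2.3)–(2.5) have a Lipschitz solution satisfying*
$$
\operatorname{Im}K=\eta N>0,\qquad \operatorname{Im}y=-\eta\Phi,\qquad \langle|g|\rangle\ge1-c.
$$
*If $x$ is not stable, then $\min N\to\infty$ as $\eta\to0$.*

**Proof.** Replace $y^{-1}$ in (2.4) by $(y-i\eta')^{-1}$, where $\eta'>0$. If $\operatorname{Im}K\ge0$, then $|r|\le|a|^2/\eta$ and
$$
-\operatorname{Im}r=|g|^2(\eta+|a|^2\operatorname{Im}K). \tag{5.1}
$$
The resulting continuous map sends kernels with $\operatorname{Im}K\ge0$ to kernels of the same kind, with supremum and Lipschitz constant at most $C/\eta'$. Schauder's theorem gives a fixed point.

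Since $g=I-Kr$, this fixed point satisfies
$$
\langle g\rangle=(1-c)I-ic\eta'\int(y-i\eta')^{-1}dF.
$$
The real part of the normalized trace is at least $1-c$. Thus $\langle|g|\rangle\ge1-c$, and (5.1) gives $-\operatorname{Im}y\ge\eta h_0(1-c)^2$. The kernels are consequently bounded and Lipschitz uniformly in $\eta'$. A subsequential limit as $\eta'\to0$ solves (2.4), and its imaginary parts give (2.5).

Suppose that $\min N$ is bounded along a sequence $\eta\to0$. Then $\sup N$ is bounded as well, because $h$ is bounded above and below. By (2.5),
$$
\langle|g|^2\rangle\int|y|^{-2}dF\le C.
$$
Therefore $\int|y|^{-2}dF$ is bounded, and $K$ and $N$ are uniformly bounded and Lipschitz. The quantity $\langle|g|^2\rangle$ is also bounded. Otherwise the display would give $K\to0$, and hence $g\to I$, along a subsequence on which it diverges. As $1/|g|=\|I+Ka\|$ is uniformly Lipschitz in $\nu$, it follows that $|g|$ is uniformly bounded.

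Pass to a subsequence along which $K,N,y,\Phi$ converge uniformly. The imaginary parts tend to zero. Equation (2.4) passes to the limit by uniform integrability. By Fatou's lemma, the limit of $N$ is a supersolution of (2.5). Iterating (2.5) from zero gives an increasing sequence below this supersolution, whose limit is a Lipschitz solution. Thus $x$ is stable. ∎

## 6. Replacing the sources one at a time

Throughout this section, either $\eta=0$ and $(K,N)$ is a stable solution, or $\eta>0$ is fixed and $(K,N)$ is given by Lemma 5.2.

### 6.1. The ends of the sample

**Lemma 6.1.** *The matrices $I+T_n(K)\mathbf A$ have uniformly bounded inverses for large $n$, provided that $\eta>0$, or that $\eta=0$ and $\theta$ lies outside a countable set $\Theta$. If $\sup|K|\cdot\sup|a|<1$, then $0\notin\Theta$.*

**Proof.** Let $\eta>0$ and $\mathbf K=T_n(K)$, so that $\operatorname{Im}\mathbf K\ge0$. If $f=\mathbf K(f'-\mathbf Af)$, take the inner product with $f'-\mathbf Af$. Its imaginary part gives $\eta|f|\le|f'|$. Hence $I+\mathbf K\mathbf A$ is invertible and $\|(I+\mathbf K\mathbf A)^{-1}\mathbf K\|\le1/\eta$, which proves the assertion.

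Let $\eta=0$. On $\ell^2(\mathbb N;\mathbb C^d)$, put $W=\operatorname{diag}(2^{-t})$ and $A_\theta=T(a)+\theta W$, where $T(\cdot)$ denotes a Toeplitz operator. Let $\Theta$ be the set of $\theta$ for which $I+T(K)A_\theta$ has a nonzero null vector. If $f,f'$ are null vectors for $\theta\ne\theta'$, self-adjointness of $T(K)$ gives
$$
(A_{\theta'}f')^*f=f'^*A_\theta f .
$$
Thus the nonzero vectors $W^{1/2}f$ and $W^{1/2}f'$ are orthogonal, and separability makes $\Theta$ countable. The last assertion follows from a Neumann series.

Suppose that $\theta\notin\Theta$ and $(I+T_n(K)\mathbf A)f_n\to0$ for unit vectors $f_n$ along a subsequence. The symbols are even, so the matrices commute with time reversal. All weak limits of $f_n$ and of its time reversal are null vectors of $I+T(K)A_\theta$, and hence vanish. Applied to $f_n$, both $\mathbf W$ and the compact terms in Widom's formula therefore tend to zero. It follows first that $T_n(I+Ka)f_n\to0$. Multiplication by $T_n(g)$ then gives $f_n\to0$, a contradiction. ∎

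### 6.2. The main estimate

Consider $p'\le p$ sources with nonrandom parameters. Abbreviate $y_k=y(\lambda_k)$ and $\Phi_k=\Phi(\lambda_k)$, and put $\mu_k=y_k^{-1}$ and $\sigma_k=|\mu_k|/\sqrt n$. Suppose that, for constants $C_1$ and $\kappa\in(0,1/6)$,
$$
\begin{gathered}
\max_k\sigma_k\le n^{-3\kappa},\qquad\sum_k\sigma_k^2\le C_1,\\
\sup_\nu\Big|\frac1n\sum_k\mu_kh_{\lambda_k}-K\Big|\le\frac{C_1}{\sqrt n},\qquad
\sup_\nu\Big|\sum_k\sigma_k^2\Phi_kh_{\lambda_k}-N\Big|\to0.
\end{gathered} \tag{6.1}
$$
With any matrix $\mathbf H$, associate $\mathbf P=I-\mathbf H\mathbf A$ and $\mathbf R=\mathbf A\mathbf P$, carrying over subscripts and superscripts. Set $\zeta=n^{-\kappa}$ and $L^2=d(1+\sup\Phi)/h_0$.

**Proposition 6.1.** *Assume (6.1), and let $\theta\notin\Theta$ if $\eta=0$. There are events $\mathcal E$, with probability tending to one, on which the compression of $\mathbf A$ to $\mathbb C^d\otimes\operatorname{span}(s_1,\dots,s_{p'})$ has an inverse $\mathbf H$ and*
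$$
\|\mathbf P\|_2\le L\sqrt n,\qquad\|\mathbf P\|\le\zeta\sqrt n. \tag{6.2}
$$
*Moreover, the following hold for every $b\ge2$, uniformly in $\lambda\in\mathbb L$.*

*(a) On $\mathcal E$, the matrices $\operatorname{tr}_\lambda\mathbf H$, $\operatorname{tr}_\lambda\mathbf P$ and $\operatorname{tr}_\lambda\mathbf R$ differ from $\langle h_\lambda gK\rangle$, $\langle h_\lambda g\rangle$ and $y(\lambda)$, respectively, by $O(n^{-1/2})$ in $L^b$.*

*(b) $\mathbb E\,1_{\mathcal E}\|\operatorname{tr}_\lambda(\mathbf P^*\mathbf P)-\Phi(\lambda)I\|\to0$.*

*(c) $\mathbb E\,1_{\mathcal E}\|\mathbf H\|_b^b\le C_b\big(n+\sum_k|\mu_k|^b\big)$.*

**Proof.** Constants may depend on the model, the solution, $\theta$, $\eta$, $C_1$ and $b$.

*Step 1: the recursion.* For a complex symmetric $\mathbf K$, let $\mathcal H(\mathbf K)=(I+\mathbf K\mathbf A)^{-1}\mathbf K$. This matrix is complex symmetric, and its associated $\mathbf P$ is $(I+\mathbf K\mathbf A)^{-1}$. Direct multiplication gives
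$$
\mathcal H(\mathbf K+\mathbf B)=\mathcal H(\mathbf K)+\mathbf P(I+\mathbf B\mathbf R)^{-1}\mathbf B\mathbf P^T. \tag{6.3}
$$
The left-hand side exists exactly when $I+\mathbf B\mathbf R$ is invertible. The new value of $\mathbf P$ is $\mathbf P(I+\mathbf B\mathbf R)^{-1}$.

Start with $\mathbf H_0=\mathcal H(n^{-1}\sum_k\mu_k\mathbf T_k)$. By Lemma 6.1 and (6.1), it exists and has bounded norm. Widom's formula and (6.1) give $\|\mathbf P_0^{-1}T_n(g)-I\|_2\le C$, and therefore
$$
\|\mathbf P_0-T_n(g)\|_2+\|\mathbf R_0-T_n(r)\|_2+\|\mathbf H_0-T_n(gK)\|_2\le C. \tag{6.4}
$$
Thus (a) holds with $\mathbf H_0$ in place of $\mathbf H$. Also, (6.2) holds for $\mathbf P_0$ when $n$ is large.

At stage $k$, first apply (6.3) to $\mathbf H_{k-1}$ with $\mathbf B=-\mu_k\mathbf T_k/n$, and call the result $\mathbf H^\circ$. Then set
$$
\hat y_k=n^{-1}\mathbf s_k^T\mathbf R^\circ\mathbf s_k,\qquad \mathbf H_k=\mathbf H^\circ+n^{-1}\mathbf P^\circ\mathbf s_k\hat y_k^{-1}\mathbf s_k^T\mathbf P^{\circ T}.
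$$
As long as the inverses exist, (6.3) and induction show that
$$
\mathbf H_k=\lim_{t\to\infty}\mathcal H\Big(t\sum_{i\le k}\mathbf s_i\mathbf s_i^T+n^{-1}\sum_{i>k}\mu_i\mathbf T_i\Big).
$$
For $k=p'$, the matrices under the limit are supported on the span of the sources. They satisfy $\mathbf P\sum_i\mathbf s_i\mathbf s_i^T=\mathbf H/t$. In the limit, $\mathbf P$ annihilates that span, so $\mathbf H_{p'}$ is the inverse of the compression.

Put $e_k=\sqrt n\|\hat y_k-y_k\|$. Let $\mathcal E_k$ be the event that, at every stage $i\le k$, one has $e_i\le n^\kappa$ and $\mathbf P_i$ satisfies (6.2). Take $\mathcal E=\mathcal E_{p'}$. Let $\mathbb E_{k-1}$ denote conditional expectation given the first $k-1$ sources. The index $k$ is dropped when no confusion can arise.

On $\mathcal E_{k-1}$, one has $\|\mu\mathbf T\mathbf R_{k-1}/n\|\le C\sigma\zeta$. Thus $\mathbf H^\circ$ exists, every Schatten norm of $\mathbf P^\circ$ is at most twice that of $\mathbf P_{k-1}$, and
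$$
\|\mathbf P^\circ-\mathbf P_{k-1}\|_1\le C\sigma\sqrt n. \tag{6.5}
$$
By (4.1), $\chi=\|\mathbf P^\circ\mathbf s\|_2^2/n$ has bounded conditional moments of all orders.

If $e\le n^\kappa$, then $\sigma e$ is small and $\hat y$ is invertible. Set $\hat\mu=\hat y^{-1}$ in that case, and $\hat\mu=\mu$ otherwise. Then
$$
\|\hat\mu-\mu\|\le2\sqrt n\,\sigma^2\min(e,n^\kappa),\qquad\|\hat\mu\|\le2|\mu|. \tag{6.6}
$$
Express $\mathbf H_{k-1}$ through $\mathbf H^\circ$ by (6.3). On $\mathcal E_{k-1}\cap\{e\le n^\kappa\}$, the increment $\Delta=\mathbf H_k-\mathbf H_{k-1}$ is then the sum of
$$
\begin{aligned}
\Delta^{(1)}&=n^{-1}\mathbf P^\circ(\mathbf s\mu\mathbf s^T-\mu\mathbf T)\mathbf P^{\circ T},\\
\Delta^{(2)}&=n^{-1}\mathbf P^\circ\mathbf s(\hat\mu-\mu)\mathbf s^T\mathbf P^{\circ T},\\
\Delta^{(3)}&=\mathbf P^\circ\boldsymbol\Gamma\mathbf P^{\circ T},\qquad \boldsymbol\Gamma=\{I-(I+\mu\mathbf T\mathbf R^\circ/n)^{-1}\}\mu\mathbf T/n .
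\end{aligned}
$$
Here $\mathbb E_{k-1}\Delta^{(1)}=0$, and $\boldsymbol\Gamma$ is predictable with $\|\boldsymbol\Gamma\|\le C\sigma^2/\sqrt n$.

From now on, define $\mathbf H_k$ on the whole probability space by using this increment on $\mathcal E_{k-1}$ and the zero increment elsewhere. The indicator of $\mathcal E_{k-1}$ is understood in every estimate for stage $k$.

*Step 2: linear statistics.* Let $\mathbf B$ be nonrandom with $\|\mathbf B\|\le1$. By (4.1), the martingale difference $\operatorname{tr}(\mathbf B\Delta^{(1)})$ has $L^b$ norm at most $C\sqrt n\,\sigma$. Also,
$$
|\operatorname{tr}(\mathbf B\Delta^{(2)})|\le C\sqrt n\,\sigma^2\chi e,\qquad|\operatorname{tr}(\mathbf B\Delta^{(3)})|\le C\sqrt n\,\sigma^2 .
$$
By (4.1), (6.4) and (6.5),
$$
e_k\le e_k'+\sqrt n\,\big\|\operatorname{tr}_{\lambda_k}\{\mathbf A(\mathbf H_{k-1}-\mathbf H_0)\mathbf A\}\big\|,
$$
where $e_k'$ has bounded conditional moments and the second term is predictable.

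Let $z_k$ be the supremum over $\mathbf B$ of the $L^b$ norm of $n^{-1/2}\operatorname{tr}\{\mathbf B(\mathbf H_k-\mathbf H_0)\}$. The inequalities of Burkholder and Minkowski give
$$
z_k\le C+C\sum_{i\le k}\sigma_i^2(1+z_{i-1}).
$$
Gronwall's lemma yields $z_k\le C$, which proves (a). It also shows that the $e_k$ are bounded in every $L^b$. Hence the probability that some $e_k$ exceeds $n^\kappa$ tends to zero.

*Step 3: Schatten norms.* The centered increment is $\mathbf Q-\mathbb E_{k-1}\mathbf Q$, where
$$
\mathbf Q=n^{-1}\mathbf P^\circ\mathbf s\hat\mu\mathbf s^T\mathbf P^{\circ T}.
$$
One has $\mathbb E_{k-1}\|\mathbf Q\|_b^b\le C|\mu|^b$. By (4.1) and Cauchy–Schwarz, $\|\mathbb E_{k-1}[\chi\mathbf s\mathbf s^T]\|\le C$. Therefore
$$
\mathbb E_{k-1}\mathbf Q\mathbf Q^*\preceq4\sigma^2\mathbf P^\circ\mathbb E_{k-1}[\chi\mathbf s\mathbf s^T]\mathbf P^{\circ*}\preceq C\sigma^2\mathbf P^\circ\mathbf P^{\circ*}.
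$$
Since $\mathbf Q$ is symmetric, $\mathbf Q^*\mathbf Q$ obeys the conjugate bound. Centering only decreases these conditional second moments.

For the drift, (6.6) gives $\|\mathbb E_{k-1}[\mathbf s(\hat\mu-\mu)\mathbf s^T]\|\le Cn^{1/2+\kappa}\sigma^2$. Together with $\|\mathbf P^\circ\|\le2n^{1/2-\kappa}$ and the bound on $\boldsymbol\Gamma$, this yields
$$
\|\mathbb E_{k-1}\Delta\|_b\le C\sigma^2\|\mathbf P_{k-1}\|_b .
$$
Apply (4.3), and use Cauchy–Schwarz on the sum of the drifts. The result is
$$
[\![\mathbf H_k]\!]_b^2\le C\Big(n+\sum_i|\mu_i|^b\Big)^{2/b}+C\sum_{i\le k}\sigma_i^2[\![\mathbf H_{i-1}]\!]_b^2 .
$$
Gronwall's lemma proves (c), with the same bound at every stage. By (6.1) and Markov's inequality,
$$
\mathbb P\big(\max_k\|\mathbf P_k\|>\zeta\sqrt n\big)\le Cn^{2-2\kappa b},
$$
which tends to zero for large $b$.

*Step 4: the positive approximate martingale.* Define the bounded nonrandom matrices
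$$
\boldsymbol\Xi_k=I+\sum_{i>k}\sigma_i^2\Phi_i\mathbf A^*\mathbf T_i\mathbf A\succeq I .
$$
On $\mathcal E_{k-1}$, and for $k=0$, put
$$
V_k(\lambda)=\operatorname{tr}_\lambda(\mathbf P_k^*\boldsymbol\Xi_k\mathbf P_k)-\Phi(\lambda)I.
$$
Elsewhere put $V_k=V_{k-1}$. By (6.1), (6.4) and (2.5), $V_0\to0$ uniformly in $\lambda$. Writing $\mathbf P=\mathbf P_{k-1}$ and $\mathbf R=\mathbf R_{k-1}$, the increment on $\mathcal E_{k-1}$ is
$$
-J-J^*+\operatorname{tr}_\lambda(\mathbf A^*\Delta^*\boldsymbol\Xi_k\Delta\mathbf A)-\sigma^2\Phi_k\operatorname{tr}_\lambda(\mathbf R^*\mathbf T\mathbf R), \tag{6.7}
$$
where $J=\operatorname{tr}_\lambda(\mathbf P^*\boldsymbol\Xi_k\Delta\mathbf A)$.

Each entry of $J$ has the form $n^{-1}\operatorname{tr}(\mathbf B\Delta)$, with $\mathbf B$ predictable and $\|\mathbf B\|_2\le C\sqrt n$. In particular,
$$
\|\mathbf P^{\circ T}\mathbf B\mathbf P^\circ\|_1\le C\zeta n^{3/2}.
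$$
By (4.1), the contribution of $\Delta^{(1)}$ is a martingale difference with $L^2$ norm at most $C\sigma\zeta$. By (6.6) and Step 2, the contributions of $\Delta^{(2)}$ and $\Delta^{(3)}$ have $L^1$ norm at most $C\sigma^2\zeta$.

For the quadratic term, let $\mathbf Q^\circ=n^{-1}\mathbf P^\circ\mathbf s\mu\mathbf s^T\mathbf P^{\circ T}$. Then
$$
[\![\mathbf Q^\circ]\!]_2\le C\sigma\sqrt n,\qquad[\![\Delta-\mathbf Q^\circ]\!]_2\le C\sigma\zeta\sqrt n.
$$
Up to an $L^1$ error of at most $C\sigma^2\zeta$, the quadratic term is therefore
$$
n^{-1}\operatorname{tr}_\lambda(\mathbf R^{\circ*}\mathbf s\,\mu^*\hat\Phi\mu\,\mathbf s^T\mathbf R^\circ),\qquad\hat\Phi=n^{-1}\mathbf s^T\mathbf P^{\circ*}\boldsymbol\Xi_k\mathbf P^\circ\mathbf s .
$$
By (4.1), (6.2) and (6.5), the matrix $\hat\Phi-\Phi_kI-V_{k-1}(\lambda_k)$ has conditional $L^2$ norm at most $C\zeta$. Since $\mu^*\mu=n\sigma^2I$, replacing $\hat\Phi$ by $\Phi_kI$ leaves
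$$
\sigma^2\Phi_k\operatorname{tr}_\lambda(\mathbf R^{\circ*}\mathbf s\mathbf s^T\mathbf R^\circ).
$$
This has $L^2$ norm at most $C\sigma^2$. By (6.5), its conditional mean cancels the last term of (6.7) up to $O(\sigma^3)$.

Thus (6.7) is the sum of a martingale difference with $L^2$ norm at most $C\sigma_k\zeta$ and a remainder with $L^1$ norm at most
$$
C\sigma_k^2\big(\zeta+\mathbb E\|V_{k-1}(\lambda_k)\|\big).
$$
Doob's inequality and Gronwall's lemma give
$$
\sup_\lambda\mathbb E\max_k\|V_k(\lambda)\|\to0.
$$
As $\boldsymbol\Xi_{p'}=I$, this proves (b).

Finally, fix any $\lambda$. On $\mathcal E_{k-1}$,
$$
h_0\|\mathbf P_k\|_2^2/n\le d\{\Phi(\lambda)+\|V_k(\lambda)\|\}.
$$
By the choice of $L$, the probability that the first inequality in (6.2) ever fails tends to zero. Steps 2 and 3 excluded the other two ways of stopping, so $\mathbb P(\mathcal E)\to1$. ∎

### 6.3. Random parameters

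Suppose that $\int|y|^{-2-\delta}dF<\infty$ for some $\delta>0$. This holds for $\eta>0$ and in all three parts of Theorem 2.1.

For small $\kappa$, Markov's inequality gives the first condition in (6.1) with probability tending to one. The functions $h_\lambda$ are bounded in the Sobolev space $H^1[0,2\pi]$, whose norm controls the supremum norm. The law of large numbers in this space gives the second and fourth conditions. A variance computation in the same space, together with Assumption 2.1(d), shows that the left-hand side of the third is $O_P(n^{-1/2})$.

Deleting $O_P(1)$ sources, chosen according to their parameters, changes the last two expressions in (6.1) by $o_P(n^{-1/2})$ and $o_P(1)$. Proposition 6.1 can thus be applied conditionally on the parameters, outside an event of arbitrarily small probability. The constant $C_1$ can be chosen independently of the deletion rule.

## 7. Proof of Theorem 2.1

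Let $\eta=0$. In case (a), the $|\mu_k|$ are bounded. Proposition 6.1(c), applied to all sources, gives $\|\mathbf H\|=O_P(n^{1/b})$ for every $b$. This proves (a).

For the other parts, delete a set $\mathcal J$ of $O_P(1)$ sources, determined by the parameters. Let $\mathbf H$ be the inverse for the remaining sources, and let $\mathcal S'$ be the subspace on which it is supported. For $j\in\mathcal J$, put $\mathbf U_j=n^{-1/2}\mathbf P\mathbf s_j$. The columns of $\mathbf A\mathbf U_j$ are orthogonal to $\mathcal S'$, and $\mathbf P^T\mathbf A\mathbf P=\mathbf R$.

Given the parameters, the deleted sources are independent of $\mathbf H$. Proposition 6.1 and (4.1) therefore give, for $j,j'\in\mathcal J$,
$$
\begin{aligned}
\mathbf U_j^T\mathbf U_{j'}&=\delta_{jj'}\Phi_jI+o_P(1),\\
\mathbf U_j^T\mathbf A\mathbf U_{j'}&=\delta_{jj'}y_j+O_P(n^{-1/2}),\\
n^{-1/2}\mathbf s_j^T\mathbf U_j&=\langle h_{\lambda_j}g\rangle+o_P(1).
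\end{aligned} \tag{7.1}
$$

The matrix $\mathbf U_j$ has coefficient $I$ on source $j$ and coefficient zero on the other deleted sources. Its remaining coefficients, and its inner products with $n^{-1/2}\mathbf s_{j'}$ for $j'\ne j$, have the form $n^{-1/2}\mathbf B\mathbf s_j$. Here $\mathbf B$ has $d$ rows and is conditionally independent of $s_j$. By (4.2) and (6.2), all these $\mathbf B$ have norm at most $C\zeta\sqrt n$ with probability tending to one. By (4.1) and a union bound, the coefficients and inner products are uniformly $o_P(1)$.

It follows that (2.6) holds for orthonormal bases of the range of $\mathbf U_j$. It remains to show that the appropriate eigenspace is close to this range.

*Part (b).* Choose $t_n$ with $p\Psi(t_n)\to1$. Then $t_n=n^{-1/\alpha+o(1)}$, so $\sqrt n\,t_n\to\infty$. The points $\varepsilon(\lambda_j)/t_n$ converge to a Poisson process assigning mean $t^\alpha$ to $[0,t]$.

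For a fixed $B>0$, take $\mathcal J=\{j:\varepsilon(\lambda_j)\le Bt_n\}$. If $b>\alpha$, then $nt_n^b\to0$, and Karamata's theorem gives
$$
\limsup_n\ t_n^b\,\mathbb E\sum_{j\notin\mathcal J}|y_j|^{-b}\le CB^{\alpha-b}.
$$
By Proposition 6.1(c), for every $\delta>0$,
$$
\lim_{B\to\infty}\limsup_n\mathbb P(t_n\|\mathbf H\|>\delta)=0. \tag{7.2}
$$

Let $\mathbf U=[\mathbf U_j:j\in\mathcal J]$. The space generated by all sources is the direct sum of $\mathcal S'$ and the range of $\mathbf U$. These two subspaces are orthogonal with respect to $\mathbf A$. Hence the inverse of the full compression is
$$
\mathbf H+\mathbf U(\mathbf U^T\mathbf A\mathbf U)^{-1}\mathbf U^T .
$$
By (7.1), $t_n$ times this inverse differs in norm by at most $t_n\|\mathbf H\|+o_P(1)$ from
$$
\sum_{j\in\mathcal J}\tilde{\mathbf U}_j\,(t_n\Phi_jy_j^{-1})\,\tilde{\mathbf U}_j^T.
$$
Here the $\tilde{\mathbf U}_j=\Phi_j^{-1/2}\mathbf U_j+o_P(1)$ are isometries with mutually orthogonal ranges.

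The $j$th summand has $d$ eigenvalues of modulus $t_n/\varepsilon(\lambda_j)$. The points of the limiting Poisson process are almost surely distinct, and the first $k+1$ of them lie below $B$ with probability tending to one as $B\to\infty$. Apply Weyl's inequality and the Davis–Kahan theorem. Letting first $n\to\infty$ and then $B\to\infty$, and using (7.2), proves (b).

*Part (c).* Take $\mathcal J=\{1\}$, and let $\boldsymbol\Pi$ be the orthogonal projection onto the space generated by all sources. The columns of $\boldsymbol\Pi\mathbf A\mathbf U_1$ are orthogonal to $\mathcal S'$. Their inner products with $n^{-1/2}\mathbf s_1$ form the matrix $\mathbf U_1^T\mathbf A\mathbf U_1=O_P(n^{-1/2})$. By (4.2),
$$
\|\boldsymbol\Pi\mathbf A\mathbf U_1\|=O_P(n^{-1/2}).
$$
On $\mathcal S'$, which has codimension $d$, one has $|\boldsymbol\Pi\mathbf Au|\ge|u|/\|\mathbf H\|$. Hence all eigenvalues outside the first group have modulus at least $1/\|\mathbf H\|$. Proposition 6.1(c) and (6.1) give $\|\mathbf H\|=o_P(\sqrt n)$. The component of $\mathbf U_1$ orthogonal to the first group of eigenvectors is therefore $o_P(1)$. Both spaces have dimension $d$, so (c) follows. ∎

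## 8. Proof of Theorem 2.2

Fix $\eta>0$ and take the solution from Lemma 5.2. Let $\mathbf H$ be the inverse for all sources and $\mathbf H^{(j)}$ the inverse with source $j$ removed. Both have norm at most $1/\eta$. With $\hat y_j=n^{-1}\mathbf s_j^T\mathbf R^{(j)}\mathbf s_j$, on the event (4.2),
$$
\begin{gathered}
\mathbf H=\mathbf H^{(j)}+n^{-1}\mathbf P^{(j)}\mathbf s_j\hat y_j^{-1}\mathbf s_j^T\mathbf P^{(j)T},\\
\operatorname{Im}\hat y_j=-\eta n^{-1}(\mathbf P^{(j)}\mathbf s_j)^*\mathbf P^{(j)}\mathbf s_j .
\end{gathered} \tag{8.1}
$$
The two inverses differ by a matrix of rank at most $d$. Proposition 6.1(a), (4.1) and a union bound thus give, uniformly in $j$,
$$
\begin{gathered}
n^{-1}\mathbf s_j^T\mathbf H^{(j)}\mathbf s_j=\langle h_{\lambda_j}gK\rangle+o_P(1),\\
n^{-1}\mathbf s_j^T\mathbf P^{(j)}\mathbf s_j=\langle h_{\lambda_j}g\rangle+o_P(1),\qquad\hat y_j=y_j+o_P(1).
\end{gathered}
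$$

If $|v|=1$ and $|\mathbf D(x)v|\le\eta$, the corresponding series is $u=\mathbf Hf$ with $|f|^2\le2\eta^2$. By (8.1), its coefficient on source $j$ is $n^{-1/2}\hat y_j^{-1}\mathbf s_j^T\mathbf P^{(j)T}f$. Since $|y_j|\ge|\operatorname{Im}y_j|=\eta\Phi_j$,
$$
G_j(v)\le2/\Phi_j+o_P(1). \tag{8.2}
$$
Next, $\eta\mathbf H\mathbf H^*=\operatorname{Im}\mathbf H$ gives $|\mathbf s_j^Tu|^2\le2\eta\|\mathbf s_j^T\mathbf H\mathbf s_j\|$. Another use of (8.1) yields
$$
O_j(v)\le2\eta\langle h_{\lambda_j}|gK|\rangle+2\langle h_{\lambda_j}|g|\rangle^2/\Phi_j+o_P(1). \tag{8.3}
$$
Both error terms are uniform in $j$ and $v$.

Now let $\eta\to0$. Lemma 5.2 gives $\min N\to\infty$, and the vector part of $a(\nu)$ vanishes at no more than finitely many frequencies. By Cauchy–Schwarz, (2.5) and dominated convergence,
$$
\frac{\langle h_\lambda|g|\rangle^2}{\Phi(\lambda)}\le\Big\langle\frac{h_\lambda}{1+|a|^2N}\Big\rangle\to0
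$$
uniformly in $\lambda$. As $\langle h_\lambda|g|\rangle\ge h_0(1-c)$, also $1/\Phi\to0$ uniformly.

For the remaining term, $gK=(K^{-1}+a)^{-1}$ implies
$$
|gK|^{-1}\ge\eta\big(1+N/|K|^2\big),\qquad|gK|^{-1}\ge|a|-1/|K|.
$$
Distinguishing whether or not $|K|\ge2/|a|$ gives
$$
\eta|gK|\le\min\Big\{1,\ \frac{2\eta}{|a|}+\frac4{|a|^2N}\Big\},
$$
and the average of the right-hand side tends to zero. Letting $n\to\infty$ and then $\eta\to0$ in (8.2) and (8.3) proves the assertion on gains and correlations.

Finally, Proposition 6.1(a) gives, for any fixed $\lambda$,
$$
\operatorname{tr}_\lambda(\mathbf H\mathbf H^*)\to\eta^{-1}\langle h_\lambda\operatorname{Im}(gK)\rangle I\succeq\langle h_\lambda|g|^2N\rangle I\succeq h_0(1-c)^2(\min N)I
$$
in probability. If fewer than $kd$ eigenvalues of $\mathbf D(x)$ lie in $(-\delta,\delta)$, the left-hand side has norm at most $\delta^{-2}+O(1/(n\eta^2))$. For sufficiently small $\eta$, this is incompatible with the displayed lower bound. Hence the $k$th group lies in $(-\delta,\delta)$ with probability tending to one. ∎
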